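# On the Complexity of Multiplicatively Optimal Multi-Label Prediction for Unknown Label Factors with Heavy Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under subset 0/1 loss, the Bayes accuracy at an input is a product over the irreducible label factors. It is typically exponentially small in their number, so only a multiplicative guarantee is informative. We study the cost of such a guarantee when the factors are unknown and arbitrarily large. We assume that each factor has a mode of probability at least $\alpha$, and we do not assume the Composition property.

For $n$ labels and fixed $\alpha$ and $\varepsilon$, a merging procedure finds a label vector whose probability is at least $e^{-\varepsilon}$ times that of the mode. It takes polynomial time if $\alpha\ge1/2$, and time $n^{O(\log n/\log\log n)}$ if $\alpha<1/2$. With discrete features and factor Markov blankets of bounded size, the guarantee holds at all but a small fraction of the inputs. The exponent is optimal up to a constant factor for statistical query algorithms, even under Composition. It is optimal for all algorithms if sparse noisy parity is as hard as conjectured. The obstacle is computational: without features and for $\alpha\le1/2$, the sample complexity is $n^2/(\alpha\varepsilon^2)$ up to logarithms, whether or not the factors are known.

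## 1. Introduction

In multi-label classification, a feature vector $X$ is mapped to a vector $Y$ of $n$ binary labels. The best prediction under subset 0/1 loss is the mode of $p(y\mid x)$ (Dembczyński et al., 2012). Gasse et al. (2015) showed that the labels split uniquely into irreducible label factors (ILFs), whose modes can be estimated separately. They identified the ILFs by pairwise independence tests under the Composition property. They also pointed out two difficulties. Composition fails for interactions such as noisy parity, and a procedure that is correct with exact tests may not be accurate on a finite sample.

Later work has concentrated on recovering the factorization. Gasse & Aussem (2016) removed Composition, still treating the tests as exact. Ryabko (2017) gave asymptotically consistent procedures, and Marrelec & Giron (2023) recovered the factors by testing bipartitions. Bogdanov & Wang (2020) learn variable partitions from queries to a function. Arnal et al. (2024) relate sample size to the table sizes of hidden factors, which are exponential for large factors.

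The purpose of the factorization, however, is prediction, and additive excess risk does not measure its benefit. Accuracies multiply across factors. In the experiments of Gasse et al. (2015), adding a single independent copy of the *enron* data takes the accuracy from 16.0% to 2.5%. With many factors, every classifier has negligible excess risk, and the mode may never appear in the training set. A learner who knows the ILFs can still come within a factor $e^{-\varepsilon}$ of the best accuracy. What does this cost a learner who does not know them?

We answer this question when each ILF has a mode of probability at least $\alpha$. Some such condition is needed even with known factors, where the sample size already grows like $1/\alpha$. The answer is governed by

$$\lambda=\max\Big\{0,\ln\frac1{2\alpha}\Big\},\qquad k^*=\min\Big\{k\in\{1,2,\dots\}:\ (\lambda/k)^k\le\varepsilon/n\Big\}.\tag{1}$$

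- **Upper bound.** The mode can be approximated within a factor $e^{-\varepsilon}$ in time $(n/\alpha)^{O(k^*)}\,\mathrm{poly}(1/\varepsilon)$. Discrete features with factor Markov blankets of bounded size cost a further polynomial factor, and a small fraction of the inputs is then excluded (Theorems 3.4 and 3.5).
- **Lower bounds.** For $\alpha,\varepsilon\ge1/n$ and $k^*$ above a constant, statistical query algorithms need tolerance $n^{-\Omega(k^*)}$ or $2^{n^{\Omega(1)}}$ queries (Theorem 4.3). In the same range, any learner yields a test for noisy parities of size $\Omega(k^*)$ (Theorem 4.4).
- **Sample size.** Without features, for $\alpha\le 1/2$ and with unlimited time, knowing the ILFs saves only logarithmic factors in the worst case (Theorem 3.6).

For fixed $\alpha$ and $\varepsilon$, we have $k^*=1$ when $\alpha\ge1/2$ and $k^*\sim\ln n/\ln\ln n$ when $\alpha<1/2$. The statistical query complexity therefore jumps at $1/2$. To our knowledge, no finite-sample multiplicative guarantee was previously known for unknown factors of unrestricted size.

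Our procedure does not identify the ILFs, since a dependence may be too weak for any given sample to reveal. It merges groups of labels until the dependence left between the groups cannot matter to the mode. Greedy merging has been used as a heuristic by Harik (1999) and Tenenboim-Chekina et al. (2010). Our analysis uses truncated inclusion–exclusion, following Linial & Nisan (1990) and Even et al. (1998).

Section 2 fixes the setting. Section 3 analyzes the procedure and the sample complexity, and Section 4 constructs the hard distributions.

## 2. Preliminaries

Labels are indexed by $[n]$, with $n\ge2$, and features by $[d]$. For $S\subseteq[n]$ and $M\subseteq[d]$, we write $p(y_S\mid x_M)$ for $P(Y_S=y_S\mid X_M=x_M)$. Features take finitely many values, and inputs $x$ have positive probability. Throughout, $\alpha,\varepsilon\in(0,1]$.

### 2.1. Label factor decomposition

A set $B\subseteq[n]$ is a *label factor* if $Y_B\perp Y_{[n]\setminus B}\mid X$. The ILFs are the minimal non-empty label factors. For every distribution they partition $[n]$ (Gasse et al., 2015, Theorem 3.1), and

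$$p(y\mid x)=\prod_B p(y_B\mid x).$$

The letter $B$ will always denote an ILF. A set $M_B\subseteq[d]$ is a *Markov blanket* of $B$ if $p(y_B\mid x)$ depends on $x$ only through $x_{M_B}$.

The Composition property states that $U\perp V\mid Z$ and $U\perp W\mid Z$ imply $U\perp(V,W)\mid Z$, for disjoint sets of variables. See Boege (2025) for a survey. None of our upper bounds assumes it.

### 2.2. Multiplicative regret

The *regret* of a prediction $z$ at $x$ is

$$R(z,x)=\ln\frac{\max_y p(y\mid x)}{p(z\mid x)}=\sum_B\ln\frac{\alpha_B}{p(z_B\mid x)},\qquad \alpha_B=\max_{y_B}p(y_B\mid x).$$

Thus $R\le\varepsilon$ means that the subset accuracy at $x$ is at least $e^{-\varepsilon}$ times the Bayes accuracy. Put $\lambda_B=\max\{0,\ln(1/(2\alpha_B))\}$.

**Definition 2.1.** An input $x$ is *$\alpha$-heavy* if $\alpha_B\ge\alpha$ for every ILF $B$. When there are no features, $\mathcal P(n,\alpha)$ denotes the class of distributions on $\{0,1\}^n$ with this property.

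The definition restricts neither the size of a factor nor the way its remaining mass is distributed.

### 2.3. Statistical queries

A statistical query algorithm (Kearns, 1998) sees no examples. It adaptively chooses functions $f:\{0,1\}^n\to[-1,1]$ and receives $E f(Y)$ up to an adversarial error of at most $\tau$, called the tolerance. Answering one such query by sampling takes on the order of $\tau^{-2}$ examples.

## 3. Problem analysis

### 3.1. An approximate substitute for Composition

Composition turns pairwise independence into joint independence. The next lemma gives an approximate form of this step that holds for every distribution. It is a variant of the inclusion–exclusion argument of Even et al. (1998). One event is kept out of the expansion, which will produce the threshold at $1/2$.

**Lemma 3.1.** *Let $E_0,\dots,E_r$ be events with probabilities $p_0,\dots,p_r$, where $r<n$, and let $k\ge1$. Suppose that $|P(\bigcap_{i\in J}E_i)-\prod_{i\in J}p_i|\le\xi$ whenever $|J|\le k+1$. Then, with $\mu=\sum_{i=1}^r(1-p_i)$,*

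$$\Big|P\Big(\bigcap_{i=0}^rE_i\Big)-\prod_{i=0}^rp_i\Big|\le p_0\frac{\mu^k}{k!}+(2n)^k\xi .$$

*Proof of Lemma 3.1.* Let

$$\Sigma_h=\sum_{I\subseteq[r],\,|I|\le h}(-1)^{|I|}\,P\Big(E_0\cap\bigcap_{i\in I}E_i^c\Big).$$

Let $\Sigma'_h$ be the same sum for independent events with the same probabilities. By the Bonferroni inequalities, $P(\bigcap_iE_i)$ lies between $\Sigma_{k-1}$ and $\Sigma_k$, and $\prod_ip_i$ lies between $\Sigma'_{k-1}$ and $\Sigma'_k$.

Expanding the complements shows that the terms indexed by $I$ in the two sums differ by at most $2^{|I|}\xi$. Hence $|\Sigma_h-\Sigma'_h|\le(2r+1)^k\xi\le(2n)^k\xi$ for $h\le k$. Finally,

$$|\Sigma'_k-\Sigma'_{k-1}|=p_0\sum_{|I|=k}\prod_{i\in I}(1-p_i)\le p_0\,\mu^k/k!.\qquad\square$$

One might now test all small sets of labels once and take connected components. This is not enough.

**Example.** There are a constant $c>0$ and, for all large $b$, distributions $\nu_0,\nu_1$ on $\{0,1\}^b$ that agree on every set of at most $c\sqrt b$ coordinates and satisfy $\nu_0(\mathbf 0)-\nu_1(\mathbf 0)\ge0.9$. This is the approximate degree bound of Nisan & Szegedy (1994), in the dual form of Bogdanov et al. (2016). After symmetrization over the coordinates, every atom of $\nu_1$ has mass at most $0.1$.

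Let a label $A$ equal 1 with probability $0.6$, and draw $b$ other labels from $\nu_A$. Then $A$ is independent of any $c\sqrt b$ other labels, so it is left isolated and predicted to be 1. Every such prediction has probability at most $0.06$, while the mode has probability at least $0.36$.

The remedy is to treat each group already formed as a single variable and to test again.

### 3.2. Merging label groups

Suppose that every ILF has a Markov blanket $M_B$ of size at most $s$. Without features, $s=0$. Fix $x$. Call estimates $\hat p(y_S\mid x_M)\in[0,1]$ *$\eta$-accurate* if they are within $\eta$ of the truth for all $S$, all $y_S$ and all $|M|\le2s$.

In the next two definitions, $M$ and $M'$ range over feature sets of size at most $s$.

- Let $\tilde p(y_S)=\hat p(y_S\mid x_M)$ for the first $M$ such that, for all $M'$,
$$|\hat p(y_S\mid x_M)-\hat p(y_S\mid x_{M\cup M'})|\le2\eta .$$
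- For disjoint $S$ and $T$, call $(y_S,y_T)$ *separable* if there is an $M$ such that, for all $M'$,
$$|\hat p(y_{S\cup T}\mid x_{M\cup M'})-\hat p(y_S\mid x_{M\cup M'})\,\hat p(y_T\mid x_{M\cup M'})|\le3\eta .$$

The first rule is a comparison in the style of Goldenshluger & Lepski (2011). The second exploits the fact that a blanket for one side suffices, as in Theorem 3.5 of Gasse et al. (2015).

**Lemma 3.2.** *Let the estimates be $\eta$-accurate, let $S\subseteq B$, and let $T$ be disjoint from $S$.*

1. *$\tilde p(y_S)$ is defined and is within $3\eta$ of $p(y_S\mid x)$.*
2. *If $T\cap B=\emptyset$, then $(y_S,y_T)$ is separable.*
3. *If $T\subseteq B$ and $(y_S,y_T)$ is separable, then $|p(y_{S\cup T}\mid x)-p(y_S\mid x)p(y_T\mid x)|\le6\eta$.*

*Proof of Lemma 3.2.* For labels in $B$, conditioning on any superset of $M_B$ is the same as conditioning on $x$. So $M_B$ qualifies in the definition of $\tilde p$. For any qualifying $M$, the choice $M'=M_B$ gives statement 1.

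The difference in the definition of separability is within $3\eta$ of its population value. Taking $M'=M_B$ gives statement 3.

For statement 2, let $N\supseteq M_B$. Then

$$p(y_{S\cup T}\mid x_N)=E\big[p(y_S\mid X)\,p(y_T\mid X)\ \big|\ x_N\big]=p(y_S\mid x_N)\,p(y_T\mid x_N).$$

Hence $M=M_B$ witnesses separability. $\square$

---

**Algorithm 1** ILF-Merge

**Input:** $x$, the estimates $\hat p$, and parameters $\alpha,k,\eta,s$.

1. Start with $n$ singleton groups. The *list* of each consists of its values with $\tilde p\ge\alpha/2$.
2. Look for between 2 and $k+1$ groups, with one listed value for each, such that no split of these groups into two non-empty subfamilies gives a separable pair.
3. If such groups exist, replace them by their union. Its list consists of the concatenations of their listed values that have $\tilde p\ge\alpha/2$. Go to step 2.
4. Return the vector $z$ that takes, on each group, a listed value maximizing $\tilde p$.

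If some $\tilde p$ is undefined, or a list is empty or longer than $4/\alpha$, return an arbitrary vector.

---

**Lemma 3.3.** *Let $x$ be $\alpha$-heavy with mode $y$, and let the estimates be $\eta$-accurate with $\eta\le\alpha/12$. Then Algorithm 1 reaches step 4, and at that point:*

1. *Every group $C$ lies inside an ILF, $y_C$ is listed, and $p(z_C\mid x)\ge p(y_C\mid x)-6\eta$.*
2. *For any $j\le k+1$ groups inside one ILF and any listed values, the joint probability of these values given $x$ is within $6(j-1)\eta$ of the product of their probabilities.*

*Proof of Lemma 3.3.* Suppose that every current group lies inside an ILF. A family of groups meeting several ILFs can be split into those inside one of them and the rest. This split is separable by Lemma 3.2, so the family is not merged. Groups therefore stay inside ILFs.

It follows that $\tilde p$ always has error at most $3\eta\le\alpha/4$. Listed values have probability at least $\alpha/4$, so a list has at most $4/\alpha$ entries. Since $p(y_C\mid x)\ge\alpha$, induction over the merges shows that $y_C$ is listed. The choice of $z_C$ then gives statement 1.

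For statement 2 with $j\ge2$, the family has a separable split because step 2 failed. Apply statement 3 of Lemma 3.2 to this split, and use induction on both sides. $\square$

### 3.3. Regret of the merged groups

**Theorem 3.4.** *Suppose that every ILF has a Markov blanket of size at most $s$, that $x$ is $\alpha$-heavy, and that the estimates are $\eta$-accurate.*

*(a) If $k\ge16(1+\ln(1/\alpha))$ and $\eta=\alpha\varepsilon/(600kn(2n)^k)$, then*

$$R(z,x)\le\sum_B\Big(\frac{16\lambda_B}{k}\Big)^k+\frac\varepsilon2 .$$

*In particular, $k=48k^*$ gives $R(z,x)\le\varepsilon$.*

*(b) If $k=n-1$ and $\eta=\alpha\varepsilon/(36n)$, then $R(z,x)\le\varepsilon$.*

*Proof of Theorem 3.4.* Let $y$ be a mode. Fix an ILF $B$ with $z_B\ne y_B$, since the others contribute nothing, and write $a=\alpha_B$. Number the groups in $B$ as $C_0,\dots,C_r$, with $z_{C_0}\ne y_{C_0}$. Put

$$p_i=p(y_{C_i}\mid x),\qquad p_i'=p(z_{C_i}\mid x),\qquad \pi=\prod_{i=0}^rp_i,\qquad \pi'=\prod_{i=0}^rp'_i .$$

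By Lemma 3.3, $p_i'\ge p_i-6\eta$, and so $\pi'\ge\pi-6|B|\eta$. Since $p_0+p_0'\le1$, we also have $p_0\le1/2+3\eta$. We will use the bound $-\ln(1-\theta)\le2\theta$ for $0\le\theta\le1/2$.

For (b), statement 2 of Lemma 3.3 applies to all the groups of $B$ at once. Hence $p(z_B\mid x)\ge a-18|B|\eta$, and the regret on $B$ is at most $36|B|\eta/\alpha$. These bounds sum to at most $\varepsilon$.

For (a), Lemma 3.1 applies with $\xi=6kη$, both to the values $y_{C_i}$ and to the values $z_{C_i}$. Its additive term is

$$\zeta=(2n)^k\xi=\frac{\alpha\varepsilon}{100n},$$

and $\zeta\ge6n\eta$. Let $\mu=\sum_{i\ge1}(1-p_i)$.

*Step 1: $\mu\le\ln(2/a)$.* Since $1-t\le-\ln t$, it suffices to show that $\pi\ge a/2$. Suppose not, and take the least $j$ with $p_0\cdots p_j<a/2$. Then $j\ge1$, and

$$\sum_{i=1}^j(1-p_i)\le\ln(2/a)+1\le k/8 .$$

Apply Lemma 3.1 to $y_{C_0},\dots,y_{C_j}$, whose joint probability is at least $a$. Using $k!\ge(k/e)^k$, we get $a\le a/2+(e/8)^k+\zeta$. This is impossible, because $(e/8)^k\le e^{-k}\le a/100$ and $\zeta\le a/100$.

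*Step 2: $\mu\le3\lambda_B+12\zeta$.* If $a\le1/4$, then $\ln(2/a)=\lambda_B+\ln4\le3\lambda_B$.

If $a>1/4$, then $\mu\le\ln8$. On this range $e^{-\mu}\le1-0.42\mu$ by convexity, and $\mu^k/k!\le\mu/100$ because $k\ge16$. Lemma 3.1 gives

$$a\le p_0\Big(e^{-\mu}+\frac{\mu^k}{k!}\Big)+\zeta\le\Big(\frac12+3\eta\Big)\Big(1-\frac\mu3\Big)+\zeta\le\frac12-\frac\mu6+2\zeta .$$

Thus $\mu\le3(1-2a)+12\zeta\le3\lambda_B+12\zeta$.

*Step 3: comparison of $z_B$ with $y_B$.* Both $\mu$ and $\sum_{i\ge1}(1-p'_i)$ are at most $\bar\mu=3\lambda_B+13\zeta$. Apply Lemma 3.1 to $y$ and to $z$, and use $\pi'\ge\pi-\zeta$. This gives

$$p(z_B\mid x)\ge a-2\bar\mu^k/k!-3\zeta .$$

Now $\bar\mu\le\max\{4\lambda_B,52\zeta\}$ and $52\zeta\le1$, so $\bar\mu^k/k!\le(4e\lambda_B/k)^k+\zeta$. Also $1/a\le2e^{\lambda_B}\le2e^{k/16}$. Hence $p(z_B\mid x)\ge(1-\theta)a$, where

$$\theta=4\Big(\frac{12\lambda_B}k\Big)^k+\frac{\varepsilon}{20n}\le\frac14\Big(\frac{16\lambda_B}k\Big)^k+\frac\varepsilon{20n}\le\frac12 .$$

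The regret on $B$ is at most $2\theta$. Summing over at most $n$ factors proves the bound.

Finally, $k^*>\lambda$ and $k^*\ge1$, so $48k^*\ge16(1+\ln2+\lambda)\ge16(1+\ln(1/\alpha))$. For $k=48k^*$, each term of the sum is at most $(\lambda/(3k^*))^{48k^*}\le\varepsilon/(2n)$. $\square$

It remains to obtain accurate estimates from data.

**Theorem 3.5.** *Suppose that each feature takes at most $q$ values and that every ILF has a Markov blanket of size at most $s$. Let $K=(dq+1)^{2s}$ and $\beta\in(0,1)$. Run Algorithm 1 on the empirical frequencies of i.i.d. examples, at an independent test input $x$. The probability that $x$ is $\alpha$-heavy and $R(z,x)>\varepsilon$ can be made at most $\beta$ with either*

*(a) time and sample size $(n/\alpha)^{O(k^*)}\,\mathrm{poly}(K,1/\varepsilon,1/\beta)$, or*

*(b) sample size $O\big(Kn^2(n+\ln(K/\beta))/(\beta\alpha^2\varepsilon^2)\big)$ and no bound on time.*

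*Proof of Theorem 3.5.* Take $k$ and $\eta$ from the corresponding part of Theorem 3.4, with $k=48k^*$ in (a). Let $m_0=8\eta^{-2}(2n+\ln(6K/\beta))$, and use $\lceil2Km_0/\beta\rceil$ examples.

There are at most $K$ contexts $(M,x_M)$ with $|M|\le2s$. Call a context rare if its probability is below $\beta/(2K)$. The test input has a rare context with probability at most $\beta/2$.

By the Chernoff bound, any other context occurs at least $m_0/2$ times, except with probability $e^{-m_0/8}$. Given this, Hoeffding's inequality shows that its $3^n$ estimates are all within $\eta$, except with probability $2\cdot3^ne^{-\eta^2m_0}$. These failure probabilities sum to at most $\beta/2$ over all contexts. Outside these events, Theorem 3.4 applies.

For the running time, there are fewer than $n$ merges. Each search examines at most $(4n/\alpha+1)^{k+1}$ choices of groups and values, at most $2^k$ splits for each, and at most $K$ pairs $(M,M')$ for each split. $\square$

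Without features, each estimate is a statistical query. For $\alpha,\varepsilon\ge1/n$, regret $\varepsilon$ on $\mathcal P(n,\alpha)$ is therefore attainable in time $n^{O(k^*)}$ with tolerance $n^{-O(k^*)}$.

### 3.4. The statistical value of knowing the factors

**Theorem 3.6.** *Let $\alpha\le1/2$ and $b=\lceil\log_2(4/\alpha)\rceil$. On $\mathcal P(n,\alpha)$, regret at most $\varepsilon$ can be attained with probability $2/3$ from $O(n^2\ln n/(\alpha\varepsilon^2))$ examples. If $n\ge8b$, then $\Omega(n^2/(b^2\alpha\varepsilon^2))$ examples are necessary, even for a learner who is told the ILFs.*

*Proof of Theorem 3.6.* Let $\eta=\varepsilon/(20n)$ and $\ell(t)=\ln\max\{t,\alpha/2\}$. Let $\hat p$ denote the frequencies in $m\ge27\ln(60n)/(\alpha\eta^2)$ examples. By Bernstein's inequality, for non-empty $S$,

$$|\hat p(y_S)-p(y_S)|\le\tfrac13\eta|S|\max\{p(y_S),\alpha\}$$

except with probability $2(60n)^{-|S|}$. There are at most $(2n)^j$ partial assignments of size $j$. So, with probability at least $0.9$,

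$$|\ell(\hat p(y_S))-\ell(p(y_S))|\le\eta|S|\quad\text{for all }S\text{ and }y_S.\tag{2}$$

Assume (2). For $t_i\in[0,1]$ we have $\ell(\prod_it_i)=\max\{\sum_i\ell(t_i),\ln(\alpha/2)\}$. Consequently,

$$\Big|\ell\Big(\prod_it_i\Big)-\ell\Big(\prod_it'_i\Big)\Big|\le\sum_i|\ell(t_i)-\ell(t'_i)|.\tag{3}$$

Call a partition $\mathcal Q$ of $[n]$ admissible if each part has an empirical mode of frequency at least $3\alpha/4$ and

$$\Big|\ell(\hat p(y_S))-\ell\Big(\prod_{C\in\mathcal Q}\hat p(y_{S\cap C})\Big)\Big|\le2\eta|S|\quad\text{for all }S\text{ and }y_S .$$

The ILF partition is admissible by (2) and (3). The learner picks any admissible $\mathcal Q$ and returns the vector $z$ of empirical modes of its parts.

Let $p^\circ(y)=\prod_{C\in\mathcal Q}p(y_C)$. This distribution is a product over the cells $B\cap C$, so it also factorizes over the ILFs. Admissibility, (2) and (3) give

$$|\ell(p(y_B))-\ell(p^\circ(y_B))|\le4\eta|B|\quad\text{for all }y_B.\tag{4}$$

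By (2), $p(z_C)>\alpha/2$ and $\ln p(z_C)\ge\ln p(y_C)-2\eta|C|$ for all $y_C$. Thus $z$ has regret at most $2\eta n$ under $p^\circ$. Write this regret as $\sum_B\Delta_B$, where $\Delta_B\ge0$ is the regret of $z_B$ under $p^\circ$.

Applying (4) at the mode of $p$ gives $\ln\max_{y_B}p^\circ(y_B)\ge\ln\alpha_B-4\eta|B|$. Applying it at $z_B$ then gives

$$\ell(p(z_B))\ge\ln\alpha_B-8\eta|B|-\Delta_B .$$

Both right-hand sides exceed $\ln(\alpha/2)$, so the truncation in $\ell$ is inactive in both steps. The total regret is at most $10\eta n\le\varepsilon$.

For the lower bound we use Assouad's method. Take $L=\lfloor n/b\rfloor$ independent blocks of $b$ labels, make the remaining labels constant, and let $\gamma=4\varepsilon/L\le1/2$. Each block has an independent uniform sign $\sigma$. It gives mass $\alpha(1+\sigma\gamma)$ to $\mathbf 0$ and mass $\alpha(1-\sigma\gamma)$ to $\mathbf 1$. The remaining mass is spread evenly, at most $\alpha/4$ per atom. Complementing a block exchanges its two possible laws, so the ILFs do not depend on the signs.

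Missing the mode of a block costs at least $2\gamma$. Regret at most $\varepsilon$ therefore requires $7L/8$ correct blocks. The Kullback–Leibler divergence between the two laws of a block is $2\alpha\gamma\ln\frac{1+\gamma}{1-\gamma}\le5\alpha\gamma^2$. If $m\le1/(125\alpha\gamma^2)$, Pinsker's inequality shows that each block is correct with probability at most $0.575$. By Markov's inequality, the learner succeeds with probability at most $0.575\cdot8/7<2/3$. $\square$

## 4. Hard distributions

We now show that the exponent $k^*$ is not an artifact of the analysis. In this section there are no features and $\alpha<1/2$.

### 4.1. Toy problem

A parity on $k$ fair bits has no atom heavier than $2^{-k}$. To keep the mode heavy, we make the bits rare. The interaction then has a small effect on the mode, and these effects add up over many factors.

Fix integers $k,g\ge1$. Let $u=\min\{1/2,\lambda/k\}$, and define $\rho$ by $(1-\rho)^{-g}=1+u$. A *module* consists of independent Bernoulli$(\rho)$ labels $W$ and one further label $A$, coded as $\pm1$. For a set $S$ of $g$ coordinates of $W$, let $\varphi_S(w)=u$ if $w$ vanishes on $S$, and $\varphi_S(w)=-1$ otherwise.

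Given a sign $\sigma$ and disjoint sets $S_1,\dots,S_k$ of size $g$, the law of the module is

$$p(w,a)=p(w)\,\frac{1+\sigma\psi(w,a)}2,\qquad\psi(w,a)=\frac a2\prod_{i=1}^k\varphi_{S_i}(w).$$

Setting $\sigma=0$ gives the *null* module, in which all labels are independent.

**Lemma 4.1.** *We have $E\varphi_S=0$ and $0\le E\varphi_S\varphi_{S'}\le|S\cap S'|/g$. For $\sigma=\pm1$, the module splits into the label factor $\{A\}\cup\bigcup_iS_i$ and singletons, each with a mode of probability greater than $\alpha$. The mode of the module is $(\mathbf 0,\sigma)$, and every other prediction has regret greater than $u^k/3$.*

*Proof of Lemma 4.1.* We can write $\varphi_S=\mathbf 1\{W_S=\mathbf 0\}/P(W_S=\mathbf 0)-1$. So its mean is zero, and

$$E\varphi_S\varphi_{S'}=(1+u)^{|S\cap S'|/g}-1\in[0,\ |S\cap S'|/g].$$

The factor containing $A$ has an atom of mass $(1+u)^{-k}(1+u^k/2)/2>e^{-\lambda}/2=\alpha$. Each remaining label is independent of all the others and equals 0 with probability at least $2/3$.

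Let $c=P(W=\mathbf 0)/2$. The predictions $(\mathbf 0,\pm\sigma)$ have probabilities $c(1\pm u^k/2)$. Since $\rho/(1-\rho)\le u\le1/2$, every prediction with $w\ne\mathbf 0$ has probability at most $3c/4$. Finally, $\ln(1+u^k/2)>u^k/3$. $\square$

**Example.** Take $g=1$, $k\ge2\lambda$, and a module with exactly $k+1$ labels. Any $k$ of them are mutually independent, with a law that does not depend on $\sigma$. A procedure that inspects at most $k$ labels at a time therefore has regret at least $(\lambda/k)^k/3$ for one of the two signs. This matches the term in Theorem 3.4(a), up to the constant 16 and a shift of $k$ by one.

For the rest of the section, assume that

$$n\text{ is sufficiently large},\qquad\alpha\in[1/n,1/2),\qquad\varepsilon\in[1/n,1],\qquad k^*\ge120.\tag{5}$$

Set $k=\lfloor k^*/4\rfloor$ and $L=\lceil12\sqrt n\rceil$. We use $L$ independent modules, padded to $n$ labels with independent Bernoulli$(1/4)$ labels. By Lemma 4.1, these distributions belong to $\mathcal P(n,\alpha)$.

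**Lemma 4.2.** *Under (5), $k^*/5\le k\le\frac12\log_2n$. A prediction with regret at most $\varepsilon$ has $A=\sigma$ in at least $3L/4$ modules.*

*Proof of Lemma 4.2.* Since $\lambda\le\ln n$ and $\varepsilon\ge1/n$, we have $120\le k^*\le\lceil e\ln n\rceil$. This gives the bounds on $k$, and hence $2^{-k}\ge n^{-1/2}$. Since $2k<k^*$, definition (1) gives $(\lambda/k)^k\ge\sqrt{\varepsilon/n}$. Therefore $u^k\ge\varepsilon/\sqrt n$. By Lemma 4.1, more than $L/4$ wrong modules would cost more than $\varepsilon$. $\square$

### 4.2. Statistical query lower bound

The proof uses the correlation argument of Blum et al. (1994), in the form given by Szörényi (2009), and the polynomial designs of Nisan & Wigderson (1994).

**Theorem 4.3.** *Assume (5). No statistical query algorithm that makes at most $2^{n^{1/12}}$ queries of tolerance $\tau\ge n^{1-k^*/120}$ attains regret $\varepsilon$ with probability $2/3$ on all of $\mathcal P(n,\alpha)$. This remains true on the subclass of strictly positive distributions satisfying Composition.*

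*Proof of Theorem 4.3.* Let $g$ be the largest power of 4 not exceeding $n^{1/5}$, so that $g\ge n^{1/6}$. In each module, index $W$ by $k$ copies of $\mathbb F_g\times\mathbb F_g$. The modules use $L(kg^2+1)\le n$ labels.

For a polynomial $P$ over $\mathbb F_g$ of degree at most $\sqrt g$, let $S_i$ be its graph in the $i$-th copy, and let $\psi_P$ be the resulting function $\psi$. Two distinct graphs share at most $\sqrt g$ points. Put $\kappa=g^{-k/2}$. For inner products under the null module, Lemma 4.1 gives

$$\|\psi_P\|\le1,\qquad|\langle\psi_P,\psi_{P'}\rangle|\le\kappa\quad(P\ne P').$$

Let $|f|\le1$, and suppose that $T\ge1$ polynomials satisfy $|\langle f,\psi_P\rangle|>\sqrt{2\kappa}$. Sum these $\psi_P$ with the appropriate signs and apply Cauchy–Schwarz. This gives $T\sqrt{2\kappa}<\sqrt{T+T^2\kappa}$, and so

$$T<1/\kappa.\tag{6}$$

Choose the parameters $\theta=(P_j,\sigma_j)_{j\le L}$ independently and uniformly. Let $E_0$ denote expectation when all modules are null. For a fixed query $f$, replace the null modules one at a time to obtain

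$$E_\theta f-E_0f=\sum_{j=1}^L\sigma_j\langle f_j,\psi_{P_j}\rangle .$$

Here $f_j$ is the average of $f$ over all labels outside module $j$, with the earlier modules following $\theta$ and the later ones null. It is bounded by 1 and does not depend on $P_j$. There are at least $g^{\sqrt g}$ polynomials. By (6), except with probability $Lg^{k/2-\sqrt g}$,

$$|E_\theta f-E_0f|\le L\sqrt{2\kappa}\le\sqrt2\,L\,n^{-k/24}\le\tau/2.\tag{7}$$

Run the algorithm with every query answered by $E_0f$. Its queries and its output are then independent of $\theta$. Since $g^{\sqrt g}\ge4^{n^{1/12}}$ and $k=O(\log n)$, inequality (7) holds for all its queries with probability $1-o(1)$. The output matches at least $3L/4$ of the signs with probability at most $e^{-L/8}$.

Now consider the valid oracle that answers $E_0f$ whenever this is within tolerance, and the true expectation otherwise. By Lemma 4.2, the success probability of the algorithm against this oracle is $o(1)$ on average over $\theta$. It is therefore $o(1)$ for some $\theta$.

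For the last claim, perturb the law of each factor $\{A\}\cup\bigcup_iS_i$. Every non-trivial conditional independence defines a proper algebraic subset of the probability simplex. So an arbitrarily small perturbation destroys all of them within the factor (compare Meek, 1995). In the resulting strictly positive distribution, $U\perp V\mid Z$ holds exactly when no factor meets both $U$ and $V$. This relation satisfies Composition.

A sufficiently small perturbation moves every query's expectation by less than $\tau/2$. It also preserves the finitely many strict inequalities stating that a factor mode exceeds $\alpha$ or that a regret exceeds $\varepsilon$. The argument above therefore applies unchanged. $\square$

### 4.3. Reduction from noisy parity

In the *$(N,k)$-parity problem*, one receives independent pairs $(U,A)$, with $U$ uniform on $\{\pm1\}^N$ and $A\in\{\pm1\}$. The task is to distinguish two cases:

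- $A$ is uniform and independent of $U$;
- $E[A\mid U]=\frac12\prod_{h\in S}U_h$ for an unknown set $S$ of size $k$.

For $k=O(\log N)$, this is conjectured to require time $N^{\Omega(k)}$. See Valiant (2015) for algorithms.

**Theorem 4.4.** *Assume (5), and count a biased coin toss as one operation. Suppose that a learner runs in time $T$ and attains regret $\varepsilon$ on $\mathcal P(n,\alpha)$ with probability $2/3$. Then the $(\lfloor\sqrt n/14\rfloor,\lfloor k^*/4\rfloor)$-parity problem can be solved with constant advantage in time $T\cdot\mathrm{poly}(n)$.*

*Proof of Theorem 4.4.* Let $N=\lfloor\sqrt n/14\rfloor$ and $g=1$, so that $\rho=u/(1+u)$. Given $(U,A)$, define $W$ independently across coordinates. If $U_h=1$, set $W_h=0$. If $U_h=-1$, set $W_h=1$ with probability $2\rho$ and $W_h=0$ otherwise. The $W_h$ are independent Bernoulli$(\rho)$ variables, and

$$E[U_h\mid W_h=1]=-1,\qquad E[U_h\mid W_h=0]=u .$$

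Thus $(W,\sigma A)$ is a module of sign $\sigma$ in the parity case, and a null module in the other case.

Draw uniform signs $\sigma_1,\dots,\sigma_L$ once. Build each training example from $L$ fresh pairs and the padding, which is possible because $L(N+1)\le n$. Run the learner, and accept if its output matches at least $3L/4$ of the signs.

In the parity case we accept with probability at least $2/3$, by Lemma 4.2. In the other case the examples are independent of the signs, so we accept with probability at most $e^{-L/8}$. $\square$

## 5. Discussion & Conclusion

When every factor has a heavy mode, near-optimal prediction under subset 0/1 loss needs neither the Composition property nor the identity of the ILFs. It is enough to test interactions among $O(k^*)$ groups and to repeat the tests after each merge, however large the factors are. For $\alpha,\varepsilon\ge1/n$, the resulting exponent is optimal up to a constant factor for statistical queries, and for all algorithms under the parity conjecture. Noisy parity, which Gasse et al. (2015) named as a violation of Composition, is in this sense the worst case. Assuming Composition with no lower bound on the strength of dependencies does not reduce the statistical query cost.

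These results have limits. The factorization must be exact, and the constants in Algorithm 1 are far from practical. With features, we require discrete values and small Markov blankets. The guarantee then holds at most inputs, which does not by itself bound the ratio of average accuracies. The near-optimal sample size is proved only without features. The main open question is whether the same running time is possible when the factors are only approximately independent.
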